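# Stochastic Enumeration with Minimax Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Many counting problems ask for the sum of a cost function over a tree that is too large to traverse. In 2018, Jensen introduced Stochastic Enumeration with Importance (SEI), an unbiased estimator that follows $B$ nodes per level under the guidance of an importance function. When the tree has height $n$ and the importance function is accurate to a factor $\kappa$, Jensen's bounds give a relative variance of at most $\kappa^n-1$. We determine the best guarantees possible under this hypothesis. Let $\sigma^2=(\kappa-1)^2/(4\kappa)$. The worst-case relative variance of SEI is exactly $(1+\sigma^2)^n-1$, whatever the budget. The least worst-case value among all unbiased algorithms with budget $B$ is exactly $(1+\sigma^2/B)^n-1$. If the budget need only hold on average, we obtain the linear bound $(\kappa-1)^2n/B$. For the algorithm that achieves it, relative variance times expected work is at most $\sigma^2n^2$, and we prove that this is optimal, constant included. We also give lower bounds for biased algorithms and for binary trees, and a performance guarantee for SEI in counting linear extensions of random posets.

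## 1 Introduction

Counting the solutions of a combinatorial problem often amounts to summing costs over a decision tree. The basic randomized method is that of Knuth (1975), which follows one random path from the root and weights each cost by the reciprocal of the probability of reaching it. The path can be guided by an importance function, which guesses the cost of each subtree. Knuth showed that if the guesses are correct up to a factor $\kappa$ and the tree has height $n$, then the relative variance is at most $(1+\sigma^2)^n-1$, where $\sigma^2=(\kappa-1)^2/(4\kappa)$.

Stochastic Enumeration, due to Rubinstein (2013) and analyzed on random trees by Vaisman and Kroese (2017), follows up to $B$ nodes on each level. Jensen (2018) combined it with an importance function to obtain SEI. Jensen's Theorem 6.2 bounds the relative variance of SEI by the variance of a product of $n$ accuracy ratios, and the accompanying Corollary 6.1 gives $\kappa^n-1$ under the hypothesis above. These results leave open what a budget can achieve.

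Related questions have been studied for particle filters. Cérou, Del Moral, and Guyader (2011) proved bounds of the form $(1+O(1/B))^n-1$ under regularity assumptions. Whiteley and Lee (2014) bounded the variance growth rate of twisted particle filters, which, like SEI, guide only one particle per step. Sinclair and Jerrum (1989) showed, using a Markov chain, that crude subtree estimates suffice for polynomial-time approximation. Golowich et al. (2026) gave polynomial guarantees for particle methods that sample from such estimates, with a nearly logarithmic lower bound on the number of particles for myopic methods. To our knowledge, the least achievable variance has not been determined.

In this paper we determine it. The table lists the worst cases over all trees of height at most $n$ with a $\kappa$-accurate importance function. Here $\mathrm{CV}^2$ is the relative variance and $W$ is the number of non-root nodes expanded. Every entry is an equality.

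| Algorithm | Worst case | Theorems |
|---|---|---|
| SEI, any budget $B$ | $\mathrm{CV}^2=(1+\sigma^2)^n-1$ | 3.1, 3.2 |
| Best unbiased, at most $B$ nodes per level | $\mathrm{CV}^2=(1+\sigma^2/B)^n-1$ | 4.1, 7.1 |
| Best unbiased, bounded expected work | $\mathrm{CV}^2\cdot\mathbb E W=\sigma^2n^2$ | 6.1, 7.2 |

The last row is attained at every level of effort. With an average of at most $B$ nodes per level, the relative variance is at most $(\kappa-1)^2n/B$, even when $B=1$. The lower bounds allow arbitrary adaptivity and backtracking.

Our algorithms are built from classical parts, which we credit where they appear. In particular, the upper bound in the second row is a particle filter bound of known type. The new contributions are the exact values and the proofs that they cannot be improved. Jensen also asked for importance functions with provable guarantees for counting linear extensions, and we supply such a guarantee on the random posets used in that paper.

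## 2 Definitions and Preliminaries

Let $T$ be a finite tree with root $o$ on level $0$, height at most $n$, and cost function $c\ge0$. Write $S(v)$ for the set of children of $v$ and $v^-$ for its parent. Let $Z(v)=\mathrm{Cost}(T_v)$ be the total cost of the subtree rooted at $v$, and let $Z=Z(o)$. A *hypernode* $\mathbf x$ is a set of nodes on one level, and $S(\mathbf x)$ is the set of all their children. Functions such as $c$ and $Z$ extend to sets by summation.

An *importance function* is a positive function $r$ on the nodes. Fix $\kappa>1$. We call $r$ *$\kappa$-accurate* if
$$r(v)\le Z(v)\le\kappa\, r(v)\qquad\text{for all }v,$$
and we write $\mathcal T(n,\kappa)$ for the class of all such triples $(T,c,r)$. Some results need only that $r$ be *levelwise $\kappa$-accurate*, meaning that $Z(v)/r(v)$ is positive and varies by a factor of at most $\kappa$ within each level. We put
$$\sigma(\kappa)=\frac{\kappa-1}{2\sqrt\kappa},\qquad \sigma=\sigma(\kappa).$$

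An *algorithm* knows $n$, $\kappa$ and $r(o)$, and starts by expanding the root. To *expand* a node is to learn its cost and receive its children together with their importances. Trees are unordered, so the children arrive in uniformly random order and carry no other labels. The algorithm may expand any node it has received, and may use randomness. Its *work* $W$ is the number of non-root nodes it expands. For an unbiased output $\hat C$, we write $\mathrm{CV}^2=\mathrm{Var}(\hat C)/Z^2$.

We will use a pointwise form of the Kantorovich inequality.

**Lemma 2.1.** *Let $0<\ell\le z\le u$ and $h=2\ell u/(\ell+u)$. Then*
$$(z-h)^2\le\sigma(u/\ell)^2\,h\,(2z-h).$$
*Hence a random variable $X$ with values in $[\ell,u]$ has $\mathrm{Var}(X)\le\sigma(u/\ell)^2(\mathbb EX)^2$.*

*Proof.* Since $1+\sigma(u/\ell)^2=(\ell+u)^2/(4\ell u)$, the left side minus the right side equals $(z-\ell)(z-u)\le0$. For the second claim, use $\mathrm{Var}(X)\le\mathbb E(X-h)^2$ and $h(2\mathbb EX-h)\le(\mathbb EX)^2$. ∎

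Our first two algorithms choose hypernodes $\mathbf x_0=\{o\},\mathbf x_1,\dots$ and positive weights $w$ with $w(o)=1$, and return $\hat C=\sum_k\sum_{x\in\mathbf x_k}w(x)c(x)$. For such an algorithm, define
$$F_k=\sum_{x\in\mathbf x_k}w(x)Z(x),\qquad G_k=\sum_{x\in\mathbf x_k}w(x)Z(S(x)).$$

**Lemma 2.2.** *Suppose that for every $k$, given the run up to level $k$, the variable $F_{k+1}$ has mean $G_k$ and variance at most $\gamma G_k^2$. Then $\hat C$ is unbiased and $\mathrm{CV}^2\le(1+\gamma)^n-1$.*

*Proof.* The sequence $M_k=F_k+\sum_{j<k}(F_j-G_j)$ has increments $F_{k+1}-G_k$, so it is a martingale. It satisfies $M_0=Z$ and $M_n=\hat C$. Since $0\le G_k\le M_k$, we have $\mathbb EM_{k+1}^2\le(1+\gamma)\mathbb EM_k^2$. ∎

## 3 Stochastic Enumeration with Importance

We begin with Jensen's algorithm, written in our notation. Its selection step is the sampling scheme of Midzuno (1952).

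**Algorithm 1 (SEI).** *Input:* a tree, an importance function $r$, and a budget $B\in\mathbb N$.

1. **(Initialization)** Set $k=0$, $\mathbf x_0=\{o\}$, $D=1$, and $\hat C=c(o)$.
2. **(Termination)** Let $S=S(\mathbf x_k)$. If $S$ is empty, return $\hat C$.
3. **(Selection)** Form $\mathbf x_{k+1}\subseteq S$, of size $\min(B,|S|)$, by drawing one node with probability proportional to $r$ and the rest uniformly without replacement.
4. **(Update)** Multiply $D$ by $r(S)/r(\mathbf x_{k+1})$, add $D\,c(\mathbf x_{k+1})$ to $\hat C$, increase $k$, and go to Step 2.

Summing over the possible first draws shows that Step 3 chooses each hypernode $\mathbf y$ of the required size with probability proportional to $r(\mathbf y)$. Every node of a hypernode has weight $D$, so $F_{k+1}=\alpha_{k+1}G_k$, where
$$\alpha_{k+1}=\frac{r(S)}{r(\mathbf x_{k+1})}\,\frac{Z(\mathbf x_{k+1})}{Z(S)}.$$
Jensen's bound is $\mathrm{CV}^2\le\mathrm{Var}(\alpha_1\cdots\alpha_n)$. The next theorem extends Knuth's bound to all budgets. Its term $\rho/B$ is an analogue of Proposition 5 of Whiteley and Lee (2014).

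**Theorem 3.1.** *Suppose $r$ is levelwise $\kappa$-accurate and varies by a factor of at most $\rho$ within each level. Then Algorithm 1 is unbiased and*
$$\mathrm{CV}^2\le\bigl(1+\sigma^2\min(1,\rho/B)\bigr)^n-1.$$

*Proof.* Condition on the run up to level $k$. If $|S|\le B$, then $\alpha_{k+1}=1$. Otherwise, for $v\in S$ put $a_v=|S|r(v)/r(S)$ and $b_v=|S|Z(v)/Z(S)$. Apply Lemma 2.1 to $b_v/a_v$, with $v$ drawn with probability $a_v/|S|$, to get
$$\chi:=\frac1{|S|}\sum_{v\in S}\frac{(b_v-a_v)^2}{a_v}\le\sigma^2.$$

Let $\bar a$ and $\bar b$ denote averages over a $B$-element subset of $S$, and let $\mathbb E_U$ denote expectation over a uniform such subset. Step 3 has density $\bar a$ relative to the uniform choice, and $\alpha_{k+1}=\bar b/\bar a$. Therefore
$$\mathbb E\alpha_{k+1}=1,\qquad \mathrm{Var}(\alpha_{k+1})=\mathbb E_U\bigl[(\bar b-\bar a)^2/\bar a\bigr].$$
By Cauchy–Schwarz, $(\bar b-\bar a)^2/\bar a$ is at most the subset average of $(b_v-a_v)^2/a_v$. So the variance is at most $\chi$.

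Also, $\bar a\ge\min_va_v$. Since $b-a$ has average zero on $S$,
$$\mathbb E_U(\bar b-\bar a)^2\le\frac1{B|S|}\sum_{v\in S}(b_v-a_v)^2\le\frac{\chi\max_va_v}{B}.$$
So the variance is also at most $\rho\chi/B$. Now apply Lemma 2.2. ∎

On an unbalanced tree an accurate importance function has very large $\rho$. In that case the budget may be of no use at all.

**Theorem 3.2.** *For every $B$, the supremum of $\mathrm{CV}^2$ for Algorithm 1 over $\mathcal T(n,\kappa)$ is $(1+\sigma^2)^n-1$. Over trees with at most four children per node, the supremum is at least*
$$(1+\sigma^2)^{\,n/2-\lceil\log_4B\rceil-1}-1.$$

*Proof.* In the complete $d$-ary tree of height $n$, where $d\ge4$, mark a complete binary subtree of height $n$. Give cost $1$ to marked leaves, cost $\varepsilon$ to other leaves, and cost $0$ to all other nodes. Set $r(v)=Z(v)/\kappa$ for one node in each pair of marked siblings, and $r(v)=Z(v)$ everywhere else.

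At $\varepsilon=0$ the algorithm is still defined, and every hypernode contains a marked node. The probability and output of each such run are continuous at $\varepsilon=0$. It therefore suffices to bound the second moment from below when $\varepsilon=0$. In this case $\hat C/Z=\alpha_1\cdots\alpha_n$.

Let $m_k$ be the number of marked nodes in $\mathbf x_k$. The sizes $|\mathbf x_k|=\min(B,d^k)$ are deterministic. Given the past, $m_{k+1}-1$ is hypergeometric, with parameters depending only on $k$ and $m_k$. Consequently, given the past and $m_{k+1}$, further conditioning on the later $m_j$ does not change the law of $\mathbf x_{k+1}$.

Condition on the whole sequence $(m_j)$ and on the run up to level $k$. Each marked successor lies in equally many candidate hypernodes, and these have probabilities proportional to $r$. So $\alpha_{k+1}$ has mean $1$, and hence second moment at least $1$. If $m_{k+1}=1$, its second moment is
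$$\frac14\Bigl(\frac{\kappa+1}{\kappa}+\kappa+1\Bigr)=1+\sigma^2.$$
Let $J$ be the number of $k\in\{1,\dots,n\}$ with $m_k=1$. Multiplying over the levels and using convexity gives
$$\mathrm{CV}^2+1\ge\mathbb E(1+\sigma^2)^J\ge(1+\sigma^2)^{\mathbb EJ}.$$
Since $\mathbb P(m_k>1)\le2B^2/(d-1)$, we have $\mathbb EJ\to n$ as $d\to\infty$. With Theorem 3.1, this proves the first claim.

Now let $d=4$, $k_0=\lceil\log_4B\rceil$, and $\mu_k=\mathbb E(m_k-1)$. For $k\ge k_0$,
$$\mu_{k+1}=(2\mu_k+1)\frac{B-1}{4B-1}\le\frac{2\mu_k+1}{4}.$$
As $\mu_{k_0}\le2^{k_0}$, it follows that $\mu_k\le\frac12+2^{2k_0-k}$ for $k\ge k_0$. Summing $\mathbb P(m_k=1)\ge1-\mu_k$ over $2k_0<k\le n$ gives $\mathbb EJ\ge n/2-k_0-1$. ∎

Thus SEI can need an exponential budget even on trees of bounded degree, and further progress requires a different algorithm.

## 4 Stochastic Enumeration with Weights

SEI fails above because $B-1$ of its choices ignore the importance function. All $B$ choices can be guided if each node carries its own weight. The result is the fully adapted particle filter of Pitt and Shephard (1999), run on a tree.

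**Algorithm 2 (SEW).** *Input:* a tree, an importance function $r$, and a budget $B\in\mathbb N$.

1. **(Initialization)** Set $k=0$, $\mathbf x_0=\{o\}$, $w(o)=1$, and $\hat C=c(o)$.
2. **(Termination)** Let $S=S(\mathbf x_k)$. If $S$ is empty, return $\hat C$.
3. **(Selection)** Let $R=\sum_{y\in S}w(y^-)r(y)$. Make $B$ independent draws from $S$ with probabilities $w(y^-)r(y)/R$, and let $\mathbf x_{k+1}$ be the set of nodes drawn.
4. **(Update)** If $y$ was drawn $N_y\ge1$ times, set $w(y)=RN_y/(B\,r(y))$ and add $w(y)c(y)$ to $\hat C$. Increase $k$ and go to Step 2.

**Theorem 4.1.** *If $r$ is levelwise $\kappa$-accurate, then Algorithm 2 is unbiased and $\mathrm{CV}^2\le(1+\sigma^2/B)^n-1$.*

*Proof.* Given the past, $F_{k+1}$ is the average of $B$ independent copies of $RZ(y)/r(y)$. Each copy has mean $G_k$ and, by Lemma 2.1, variance at most $\sigma^2G_k^2$. Apply Lemma 2.2. ∎

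Section 7 shows that this cannot be improved under a strict budget. To remove the exponential, we must let the size of the hypernode fluctuate.

## 5 Stochastic Enumeration with Roulette

The next algorithm uses a *guess* $h(v)$ for $Z(v)$ and a *priority* $s(v)>0$. It thins the tree by Russian roulette, which, together with splitting, goes back to early particle transport simulation (see Kahn and Harris 1951; Glasserman et al. 1999). It estimates only the corrections to the guesses, as in the difference estimators of survey sampling (Cassel, Särndal, and Wretman 1976) and the doubly robust estimator of Jiang and Li (2016).

**Algorithm 3 (SER).** *Input:* a tree, functions $h$ and $s$, and a threshold $\tau>0$.

1. **(Initialization)** Set $k=0$, $\mathbf x_0=\{o\}$, $\pi(o)=1$, and $\hat C=h(o)$.
2. **(Termination)** If $\mathbf x_k$ is empty, return $\hat C$.
3. **(Update)** For each $x\in\mathbf x_k$, add $\bigl(c(x)+h(S(x))-h(x)\bigr)/\pi(x)$ to $\hat C$.
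4. **(Selection)** For each $y\in S(\mathbf x_k)$, set
$$\pi(y)=\min\bigl(\pi(y^-),\,s(y)/\tau\bigr),$$
and independently put $y$ in $\mathbf x_{k+1}$ with probability $\pi(y)/\pi(y^-)$. Increase $k$ and go to Step 2.

The recursion in Step 4 defines a deterministic function $\pi$ on the whole tree, and $\pi(v)$ is the probability that $v$ is expanded. The output can be negative. Replacing it by its positive part introduces bias but cannot increase the error.

**Example 5.1.** Let the root have children $a$ and $b$, where $b$ is a leaf and $a$ has two leaf children. Take $c\equiv1$, so that $Z=5$. Let $h=s$ equal $4$ at the root, $2$ on level 1, and $1$ on level 2, and take $\tau=4$. Then $\pi(a)=\pi(b)=\frac12$. The corrections at $o,a,b$ are $1,1,-1$, and those on level 2 vanish. The output is $5+2I_a-2I_b$, where $I_v$ indicates that $v$ is expanded. It has mean $5$ and variance $2$. ∎

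Whereas the variance of SEI is given by a recursion over hypernodes, that of Algorithm 3 is a single sum over nodes.

**Theorem 5.1.** *For every tree and all $h,s,\tau$, Algorithm 3 is unbiased, with*
$$\mathrm{Var}(\hat C)=\sum_{v\ne o}\Bigl(\frac1{\pi(v)}-\frac1{\pi(v^-)}\Bigr)\bigl(Z(v)-h(v)\bigr)^2,\qquad \mathbb EW=\sum_{v\ne o}\pi(v).$$

*Proof.* The second formula is immediate. Put $e=Z-h$ and $w_v=I_v/\pi(v)$. Since $c(v)+h(S(v))-h(v)=e(v)-e(S(v))$, we have
$$\hat C=h(o)+\sum_vw_v\bigl(e(v)-e(S(v))\bigr)=Z+\sum_{v\ne o}(w_v-w_{v^-})\,e(v).$$

Toss in advance an independent coin $J_v\in\{0,1\}$ of mean $\pi(v)/\pi(v^-)$ for each $v\neq o$. Then
$$w_v-w_{v^-}=w_{v^-}\bigl(J_v/\mathbb EJ_v-1\bigr),$$
which has mean zero. If $u\ne v$ is no deeper than $v$, then $J_v$ is independent of $(w_u,w_{u^-},w_{v^-})$, so the differences at $u$ and $v$ are orthogonal. Finally, $\mathbb E(w_v-w_{v^-})^2=1/\pi(v)-1/\pi(v^-)$. ∎

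## 6 Upper Bounds on the Variance

We now choose $h$ and $s$, allowing the accuracy to differ from node to node. The product of accuracy ratios in Jensen's bound is replaced by the square of a sum.

**Theorem 6.1.** *Suppose we are given bounds $\ell(v)\le Z(v)\le u(v)$ with $0<\ell(v)<u(v)$. Put*
$$\sigma_v=\sigma\bigl(u(v)/\ell(v)\bigr),\qquad h(v)=\frac{2\ell(v)u(v)}{\ell(v)+u(v)},\qquad s(v)=\sigma_vh(v).$$
*Then, for every $\tau>0$, Algorithm 3 satisfies*
$$\mathrm{CV}^2\cdot\mathbb EW\le\Bigl(\sum_{v\ne o}\sigma_v\frac{Z(v)}{Z}\Bigr)^2.$$
*In particular, if $r$ is $\kappa$-accurate, the choice $\ell=r$, $u=\kappa r$ gives $\mathrm{CV}^2\cdot\mathbb EW\le\sigma^2n^2$.*

*Proof.* Let $A=\sum_{v\ne o}\sigma_vZ(v)$ and $H=\sum_{v\ne o}\sigma_vh(v)$. The term for $v$ in the variance formula vanishes unless $\pi(v)<\pi(v^-)$, and in that case $\pi(v)=s(v)/\tau$. By Lemma 2.1,
$$\mathrm{Var}(\hat C)\le\tau\sum_{v\ne o}\frac{(Z(v)-h(v))^2}{\sigma_vh(v)}\le\tau(2A-H).\tag{1}$$
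Also $\mathbb EW\le H/\tau$. The product is at most $(2A-H)H\le A^2$.

For the last claim, the values $Z(v)$ on any one level sum to at most $Z$, so $A\le\sigma nZ$. ∎

**Corollary 6.1.** *Let $r$ be $\kappa$-accurate and $B>0$. Take $\ell=r$, $u=\kappa r$, and $\tau=\sigma\kappa h(o)/B$. Then Algorithm 3 expands on average at most $B$ nodes on each level below the root, and*
$$\mathrm{CV}^2\le\frac{(\kappa-1)^2\,n}{B}.$$

*Proof.* Here $s(v)/\tau=B\,r(v)/(\kappa r(o))$. The importances on a level sum to at most $Z\le\kappa r(o)$, which proves the first claim. By (1) and $h(o)\le2Z$,
$$\mathrm{Var}(\hat C)\le2\tau\sigma nZ\le4\kappa\sigma^2nZ^2/B.\qquad∎$$

For example, take $\kappa=4$ and $n=100$. With budget $10$, and so work at most $1000$, the worst-case relative variance exceeds $10^{19}$ for Algorithm 1 and is about $237$ for Algorithm 2. Algorithm 3, run with expected work $1000$, has relative variance at most $5.625$.

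## 7 Lower Bounds on the Variance

We will construct trees on which each expansion reveals a single coin toss, while the total cost is a product of $n$ unknown means. We then use classical information inequalities, in the manner of Wolfowitz (1947) and Chapman and Robbins (1951).

### 7.1 A Family of Trees

Fix $\lambda\in(1,\kappa)$, and put
$$\xi_-=\frac{\lambda+1}{2\lambda},\qquad\xi_+=\frac{\lambda+1}{2},\qquad\eta=\sigma(\lambda).$$
Let $P_t$ be the distribution on $\{\xi_-,\xi_+\}$ with mean $t$, and let $p(t)$ be its mass at $\xi_+$. Its variance is $\nu(t)=(t-\xi_-)(\xi_+-t)$, and $\nu(1)=\eta^2$. Comparing total masses and means shows that
$$\frac{dP_{t'}}{dP_t}(\xi)=1+\frac{(t'-t)(\xi-t)}{\nu(t)}.\tag{2}$$

Since $\xi_+/\xi_-=\lambda<\kappa$, there is a $\beta>0$ such that every sufficiently small $\Delta>0$ satisfies
$$\beta<(1-\Delta)\xi_-,\qquad e^\Delta\xi_+<\kappa\beta,\qquad \xi_-<1-\Delta,\qquad 1+\Delta<\xi_+.$$
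Fix such a $\Delta$, and let $\Theta=[1-\Delta/n,\,1+\Delta/n]$.

For $\mathbf t\in\Theta^n$, let $T(\mathbf t,N)$ be the complete $N$-ary tree of height $n$. Each node on level $k-1$ has $\lfloor p(t_k)N\rfloor$ children of *type* $\xi_+$, and its other children have type $\xi_-$. The root has type $1$. Write $\xi_v$ for the type of $v$, and $\Pi_v$ for the product of the types of its strict ancestors. For $v$ on level $k$, set
$$r(v)=\beta N^{-k}\Pi_v.$$
Leaves have cost $N^{-n}\Pi_v\xi_v$, and other nodes have cost $0$. Then
$$\frac{Z(v)}{r(v)}=\frac{\xi_v}{\beta}\prod_{j>k}\bigl(t_j+O(1/N)\bigr),\qquad Z=t_1\cdots t_n+O(1/N).$$
A product of at most $n$ elements of $\Theta$ lies in $[1-\Delta,e^\Delta]$. So for large $N$ all these trees belong to $\mathcal T(n,\kappa)$. Expanding a node reveals its type and nothing more.

In the *coin model*, an algorithm receives answers computed by the same formulas, but each newly expanded node on level $k$ has an independent type with law $P_{t_k}$. We write $\mathbb E_{\mathbf t}$ for expectation in this model, and $\mathbb E_T$ for expectation on $T(\mathbf t,N)$.

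Let $L=\lfloor N^{1/5}\rfloor$. We *truncate* an algorithm by stopping it before its work exceeds $L$, and returning $0$ if it is stopped or if $|\hat C|>L$. Let $Y$ and $W'$ be the output and work of the truncated algorithm. For large $N$, every coin-model history with work at most $L$ has positive probability on $T(\mathbf t,N)$. Hence the truncated algorithm is defined in the coin model, and obeys there any strict budget that the original obeys.

**Lemma 7.1.** *Suppose $\mathbb E_TW$ and $\mathbb E_T\hat C^2$ are bounded uniformly in $\mathbf t$ and large $N$. Then, as $N\to\infty$, uniformly in $\mathbf t$,*
$$\mathbb E_{\mathbf t}Y=\mathbb E_T\hat C+o(1),\qquad\mathbb E_{\mathbf t}Y^2\le\mathbb E_T\hat C^2+o(1),\qquad\mathbb E_{\mathbf t}W'\le\mathbb E_TW+o(1).$$

*Proof.* On the tree, $Y^2\le\hat C^2$ and $W'\le W$. By Markov's inequality, the event that $W>L$ or $|\hat C|>L$ has probability $o(1)$. Cauchy–Schwarz then gives $\mathbb E_T|Y-\hat C|=o(1)$.

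Suppose a node on level $k$ is expanded after $j<L$ of its siblings, $i$ of which had type $\xi_+$. On the tree, it has type $\xi_+$ with conditional probability $(\lfloor p(t_k)N\rfloor-i)/(N-j)$. This is within $L/(N-L)$ of $p(t_k)$. The two truncated runs can therefore be coupled to agree except with probability $L^2/(N-L)$. Since $|Y|$, $Y^2$ and $W'$ are at most $L^2$, their expectations in the two models differ by $O(L^4/N)=o(1)$. ∎

### 7.2 Unbiased Algorithms

**Theorem 7.1.** *Let an algorithm be unbiased on $\mathcal T(n,\kappa)$, and let $V$ be the supremum of its $\mathrm{CV}^2$ over that class. Let $B\in\mathbb N$.*

*(a) If it never expands more than $B$ nodes on a level, then $V\ge(1+\sigma^2/B)^n-1$.*

*(b) If it always has $W\le nB$, then $V\ge(1+\sigma^2/B)^{2n}e^{-n\sigma^2/B}-1$.*

*Proof.* We may assume $V<\infty$. By Lemma 7.1,
$$g_N(\mathbf t):=\mathbb E_{\mathbf t}Y\to t_1\cdots t_n\quad\text{on }\Theta^n,\qquad \limsup_N\mathbb E_{\mathbf 1}Y^2\le1+V.$$

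(a) In the coin model, draw types $\xi_{k,1},\dots,\xi_{k,B}$ in advance for each level $k$, and use them in order. By (2),
$$g_N(\mathbf t)=\mathbb E_{\mathbf 1}\Bigl[Y\prod_{k,i}\Bigl(1+\frac{(t_k-1)(\xi_{k,i}-1)}{\eta^2}\Bigr)\Bigr].$$
These are polynomials of bounded degree that converge on a box, so their coefficients converge.

For $K\subseteq\{1,\dots,n\}$, put
$$U_K=\prod_{k\in K}\sum_{i=1}^B\frac{\xi_{k,i}-1}{\eta^2}.$$
The coefficient of $\prod_{k\in K}(t_k-1)$ is $\mathbb E_{\mathbf 1}[YU_K]$ in $g_N$, and it is $1$ in $t_1\cdots t_n$. Hence $\mathbb E_{\mathbf 1}[YU_K]\to1$. The $U_K$ are orthogonal, with $\mathbb E_{\mathbf 1}U_K^2=(B/\eta^2)^{|K|}$. Bessel's inequality gives
$$1+V\ge\sum_K(\eta^2/B)^{|K|}=(1+\eta^2/B)^n.$$
Let $\lambda\uparrow\kappa$.

(b) Take all $t_k$ equal to $t$. Draw $nB$ types $\xi_i$ in advance, and use them in order of expansion. As before,
$$\mathbb E_{\mathbf 1}\Bigl[Y\prod_{i=1}^{nB}\Bigl(1+\frac{(t-1)(\xi_i-1)}{\eta^2}\Bigr)\Bigr]\to t^n$$
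for $t\in\Theta$. The degrees are bounded, so this holds for every real $t$. At $t=1+\eta^2/B$, Cauchy–Schwarz gives
$$(1+\eta^2/B)^{2n}\le(1+V)(1+\eta^2/B^2)^{nB}\le(1+V)e^{n\eta^2/B}.$$
Let $\lambda\uparrow\kappa$. ∎

Part (a) matches Theorem 4.1, and for $B=1$ it shows that Knuth's bound is minimax. The bound in (b) is exponential in $n$ for each fixed $B\ge\sigma^2$. Thus moving a strict budget between levels cannot give the linear bound of Corollary 6.1.

Next we show that Algorithm 3 is optimal.

**Theorem 7.2.** *Let an algorithm be unbiased on $\mathcal T(n,\kappa)$, with $\mathrm{CV}^2$ and $\mathbb EW$ bounded on that class. Then*
$$\sup_{\mathcal T(n,\kappa)}\mathrm{CV}^2\cdot\mathbb EW\ge\sigma^2n^2.$$
*The algorithm of Corollary 6.1 attains equality for every $B>0$.*

Some bound on the work is needed here, since exhaustive traversal has zero variance.

*Proof.* Call the supremum $\Gamma$. Take all $t_k$ equal to $t$, let $\xi_1,\dots,\xi_L$ be types drawn in advance and used in order of expansion, and put $g_N(t)=\mathbb E_tY$. By (2),
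$$g_N'(t)=\mathbb E_t\Bigl[Y\sum_{i\le L}\frac{\xi_i-t}{\nu(t)}\Bigr]=\mathbb E_t[YU],\qquad U=\sum_{i\le W'}\frac{\xi_i-t}{\nu(t)}.$$
The second equality holds because $W'$ is a stopping time by which $Y$ is determined. Wald's identities give $\mathbb E_tU=0$ and $\mathbb E_tU^2=\mathbb E_tW'/\nu(t)$. By Cauchy–Schwarz and Lemma 7.1,
$$g_N'(t)^2\le\frac{\mathrm{Var}_t(Y)\,\mathbb E_tW'}{\nu(t)}\le\frac{\Gamma t^{2n}+o(1)}{\nu(t)},$$
uniformly on $\Theta$. Integrate from $1$ to $1+x\in\Theta$, where $x>0$, and let $N\to\infty$:
$$(1+x)^n-1\le\sqrt\Gamma\int_1^{1+x}\frac{t^n}{\sqrt{\nu(t)}}\,dt.$$
Dividing by $x$ and letting $x\downarrow0$ gives $\Gamma\ge\eta^2n^2$. Now let $\lambda\uparrow\kappa$. The last claim follows from Theorem 6.1 and Corollary 6.1. ∎

### 7.3 Biased Algorithms and Binary Trees

We use the van Trees inequality with a cosine-squared prior (Gill and Levit 1995), in the following form. Let $\theta$ range over an interval of half-width $a$. Suppose the data have a density that is absolutely continuous in $\theta$, with mean-zero score and Fisher information at most $I$. If $\psi$ is continuously differentiable with $\psi'\ge b>0$, then every estimator $\hat\psi$ satisfies
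$$\sup_\theta\mathbb E_\theta\bigl(\hat\psi-\psi(\theta)\bigr)^2\ge\frac{b^2}{I+\pi^2/a^2}.\tag{3}$$

**Theorem 7.3.** *Fix $\kappa>1$. Among all algorithms, biased or not, with $\mathbb EW\le Q$ on $\mathcal T(n,\kappa)$, the infimum of the worst-case value of $\mathbb E(\hat C/Z-1)^2$ is $(1+o(1))\sigma^2n^2/Q$ as $Q/n^2\to\infty$.*

*Proof.* The upper bound is Theorem 4.1 with $B=\lfloor Q/n\rfloor$.

For the lower bound, let $V$ be the worst-case error of an algorithm. Projecting its output onto $[r(o),\kappa r(o)]$ cannot increase the error, and afterwards Lemma 7.1 applies. Take all $t_k=t$. As $N\to\infty$,
$$\mathbb E_t(Y-t^n)^2\le Ve^{2\Delta}+o(1).$$
The score of the truncated run is the variable $U$ above, so its Fisher information is at most $(Q+o(1))/\nu_*$, where $\nu_*=\min_{|t-1|\le\Delta}\nu(t)$. Apply (3) with $\psi(t)=t^n$ and let $N\to\infty$:
$$Ve^{2\Delta}\ge\frac{(1-\Delta)^2n^2}{Q/\nu_*+\pi^2n^2/\Delta^2}.$$
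Let $Q/n^2\to\infty$, then $\Delta\downarrow0$, and finally $\lambda\uparrow\kappa$. ∎

The trees used so far have large degree. For $\kappa\le2$, the same order of magnitude is already forced by binary trees.

**Theorem 7.4.** *There are absolute constants $c_0>0$ and $n_0$ with the following property. Let $1<\kappa\le2$, $n\ge n_0$, and $n^2\le Q\le2^{n/4}$. If an algorithm has $\mathbb EW\le Q$ on all binary trees in $\mathcal T(n,\kappa)$, then on one of them $\mathbb E(\hat C/Z-1)^2\ge c_0\sigma^2n^2/Q$.*

*Proof.* All implied constants are absolute. Put $\delta=\frac14\ln\kappa$, so that $\sigma=\sinh2\delta=O(\delta)$.

*The random instance.* In the complete binary tree of height $n$, call a node *deep* if its level is at least $m=\lfloor n/2\rfloor$. Give the deep nodes independent values $a_v$ with density $q(a)$ proportional to $(\delta^2-a^2)_+^5$. Let $|\theta|\le\delta/n$. Put $y_v=a_v$ at leaves. At a deep node with children $v',v''$, put
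$$y_v=\theta+a_v-\ln\frac{e^{a_{v'}}+e^{a_{v''}}}{2}.\tag{4}$$
Let $r=2^{-k}$ on levels $k\le m$, and give each child of a deep node $v$ the importance $e^{y_v}r(v)/2$. Leaves have cost $e^{2\delta+y_v}r(v)$, and other nodes have cost $0$.

By induction from the leaves, a deep node on level $k$ satisfies
$$Z(v)/r(v)=e^{2\delta+a_v+(n-k)\theta}\in[1,\kappa].$$
At any other node the ratio is an average of such values, so $r$ is $\kappa$-accurate. The function $\psi(\theta)=\mathbb E_\theta Z$ satisfies $\psi'=(n-m)\psi\ge n/2$. Since $Z$ is an average of $2^m$ independent terms, $\mathrm{Var}_\theta(Z)=O(\delta^22^{-m})$.

*The Fisher information.* Let $A$ be the set of deep nodes expanded. Everything the algorithm sees is determined by its random choices, including the order of children, and by $(y_v)_{v\in A}$. Let the data consist of these, together with $A$ and $(a_v)_{v\notin A}$.

For fixed $A$, equation (4) recovers $(a_v)_{v\in A}$ from $\theta$ and the data, working upward. This change of variables is triangular with Jacobian $1$. Given the random choices, whether the expanded set equals $A$ depends only on $(y_v)_{v\in A}$. So the density of the data is $\prod_vq(a_v)$ times an indicator not involving $\theta$. It is twice continuously differentiable in $\theta$ and has bounded support. Writing $\varphi=\ln q$, and using dots for derivatives in $\theta$ with the data fixed, we obtain
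$$I(\theta)=-\mathbb E_\theta\sum_{v\in A}\bigl(\varphi''(a_v)\dot a_v^2+\varphi'(a_v)\ddot a_v\bigr).\tag{5}$$

Consider the downward walk from $v\in A$ that chooses each child with probability proportional to $e^{a}$, and stops at a leaf or on leaving $A$. Let $d_v$ be its length, and let angle brackets denote averages over this walk. Iterating (4) gives
$$e^{a_v}=\sum_ub_ue^{-\theta\,\mathrm{dist}(v,u)},$$
where $u$ ranges over the possible endpoints and $b_u$ depends only on the data. The terms are proportional to the endpoint probabilities. Thus $\dot a_v=-\langle d_v\rangle$ and $\ddot a_v=\langle d_v^2\rangle-\langle d_v\rangle^2$. Both $\dot a_v^2$ and $|\ddot a_v|$ are therefore at most $\langle d_v^4\rangle^{1/2}$.

Each step of the walk has probability less than $2/3$. If $d_v>j$, then the walk is in $A$ after $j$ steps, and each node has at most one $j$th ancestor. Hence $\sum_{v\in A}\langle\mathbf 1_{d_v>j}\rangle\le(2/3)^j|A|$, and so $\sum_{v\in A}\langle d_v^4\rangle=O(|A|)$.

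Put $\Phi=(|\varphi'|+|\varphi''|)^2$. Because $q$ vanishes to fifth order at $\pm\delta$, we have $\mathbb E\Phi(a_v)=O(\delta^{-4})$. Nothing involving $a_v$ is seen before $v^-$ is expanded, so $a_v$ is independent of the event that $v^-$ is ever expanded. That event contains $\{v\in A\}$, and therefore
$$\mathbb E_\theta\sum_{v\in A}\Phi(a_v)\le2(Q+1)\cdot O(\delta^{-4}).$$
Applying Cauchy–Schwarz in (5) now gives $I(\theta)=O(Q/\delta^2)$.

*Conclusion.* By (3) and $Q\ge n^2$, some $\theta$ has $\mathbb E_\theta(\hat C-\psi(\theta))^2=\Omega(\delta^2n^2/Q)$. For large $n$ this dominates $\mathrm{Var}_\theta(Z)$, because $Q\le2^{n/4}$. Hence $\mathbb E_\theta(\hat C-Z)^2=\Omega(\delta^2n^2/Q)$. As $Z\le2$, some instance has the claimed relative error. ∎

## 8 Application: Counting Linear Extensions

### 8.1 Background

Let $P$ be a poset with $n$ elements and $e(P)$ linear extensions. A node on level $k$ of its decision tree records $k$ successive deletions of maximal elements, so the deleted elements form an up-set $I$. If leaves have cost $1$ and other nodes have cost $0$, the subtree at that node has cost $e(P\setminus I)$.

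Jensen tested SEI on the following random posets, with $p=0.2$. For each $i<j$, impose $v_i>v_j$ independently with probability $p$, and take the transitive closure.

### 8.2 Importance Functions

For a non-root node $x$, let $\mathrm{sib}(x)$ be the number of children of its parent. Let $\mathrm{desc}(x)$ be the number of elements less than or equal to the element deleted at $x$. We treat the uniform importance function and the first two of Jensen's three:
$$r=1,\qquad r=\mathrm{sib}^3,\qquad r=\mathrm{sib}^3\cdot\mathrm{desc}.$$

Choose $d\ge2$ such that each element is incomparable with fewer than $d$ others. Let $b$ be the largest common size of two disjoint sets in which every element of one is incomparable with every element of the other.

**Lemma 8.1.** *Each of these importance functions varies by a factor of at most $d^4$ within a level, and is levelwise $d^{b+4}$-accurate.*

*Proof.* Maximal elements form an antichain, so $1\le\mathrm{sib}\le d$. The element deleted on level $k$ is maximal among $M=n-k+1$ remaining elements, so $\max(1,M-d+1)\le\mathrm{desc}\le M$. This proves the first claim.

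Let $z$ be maximal in a subposet $R$. Only elements incomparable with $z$ can be deleted before it, so $z$ has at most $d$ possible positions. Therefore
$$e(R\setminus z)\le e(R)\le d\,e(R\setminus z).$$
If $I$ and $J$ are up-sets of equal size, then $I\setminus J$ and $J\setminus I$ have equal size and are mutually incomparable. So $|J\setminus I|\le b$. Deleting maximal elements one at a time gives
$$e(P\setminus I)\le e\bigl(P\setminus(I\cap J)\bigr)\le d^b\,e(P\setminus J).$$
Thus $Z(v)$ varies by a factor of at most $d^b$ within a level, and the second claim follows. ∎

### 8.3 Results

**Theorem 8.1.** *With any of these importance functions, Algorithm 1 has*
$$\mathrm{CV}^2\le\exp\bigl(n\,d^{\,b+8}/B\bigr)-1.$$
*For the random poset with fixed $p\in(0,1)$, with probability tending to $1$, a budget of $n^{1+o(1)}/\varepsilon^2$ gives $\mathrm{CV}\le\varepsilon$ for every $\varepsilon\in(0,1]$.*

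*Proof.* The first claim follows from Theorem 3.1 and Lemma 8.1, since $\sigma^2\le\kappa$.

By considering paths of length two, $v_i$ and $v_j$ with $i<j$ are incomparable with probability at most $(1-p^2)^{j-i-1}$. Let $m=\lceil3p^{-2}\ln n\rceil$. With probability at least $1-1/n$, all pairs with $j-i>m$ are comparable. We may then take $d=2m+1$, and any two nonempty mutually incomparable sets lie in a window of $d$ consecutive indices.

Let $b_0=\lceil\sqrt{2p^{-1}\ln n}\,\rceil$. The expected number of pairs of disjoint $b_0$-element sets that lie in such a window and have no imposed relation between them is at most
$$n\,d^{2b_0}(1-p)^{b_0^2}\le n^{-1+o(1)}.$$
So with probability tending to $1$ we have $b<b_0$, and then $d^{b+8}=\exp\bigl(O(\sqrt{\ln n}\,\ln\ln n)\bigr)=n^{o(1)}$. Take $B=\lceil2nd^{b+8}/\varepsilon^2\rceil$. ∎

This is a guarantee for SEI on its original test family. It is not a new complexity result for these posets, which can also be counted exactly by dynamic programming over up-sets. Nor does it explain why the nonuniform importance functions performed better in Jensen's experiments.

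## 9 Conclusions and Future Work

For importance functions accurate to a factor $\kappa$, we found the exact worst-case variance of SEI, the exact minimax variance under a strict budget per level, and the exact minimax product of variance and expected work. Enforcing the budget only on average reduces the dependence on the height from exponential to linear.

Three questions remain. The first is the optimal constant for trees of a fixed degree, where Theorem 7.4 gives only the order of magnitude for $\kappa\le2$. The second is the exact minimax variance under a strict limit on total work, which lies between the bounds of Theorems 7.1(b) and 4.1. The third is whether an unbiased estimator that is never negative can attain $\sigma^2n^2$ at every level of effort.

## References

Cassel CM, Särndal CE, Wretman JH (1976) Some results on generalized difference estimation and generalized regression estimation for finite populations. Biometrika 63:615–620

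Cérou F, Del Moral P, Guyader A (2011) A nonasymptotic theorem for unnormalized Feynman–Kac particle models. Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 47:629–649

Chapman DG, Robbins H (1951) Minimum variance estimation without regularity assumptions. Annals of Mathematical Statistics 22:581–586

Gill RD, Levit BY (1995) Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1:59–79

Glasserman P, Heidelberger P, Shahabuddin P, Zajic T (1999) Multilevel splitting for estimating rare event probabilities. Operations Research 47:585–600

Golowich N, Chen F, Rohatgi D, Singhal R, Domingo-Enrich C, Foster DJ, Krishnamurthy A (2026) Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887

Jensen A (2018) Stochastic enumeration with importance sampling. Methodology and Computing in Applied Probability, doi:10.1007/s11009-018-9619-2; arXiv:1902.01698

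Jiang N, Li L (2016) Doubly robust off-policy value evaluation for reinforcement learning. In: Proceedings of the 33rd International Conference on Machine Learning

Kahn H, Harris TE (1951) Estimation of particle transmission by random sampling. National Bureau of Standards Applied Mathematics Series 12:27–30

Knuth DE (1975) Estimating the efficiency of backtrack programs. Mathematics of Computation 29:121–136

Midzuno H (1952) On the sampling system with probability proportionate to sum of sizes. Annals of the Institute of Statistical Mathematics 3:99–107

Pitt MK, Shephard N (1999) Filtering via simulation: auxiliary particle filters. Journal of the American Statistical Association 94:590–599

Rubinstein R (2013) Stochastic enumeration method for counting NP-hard problems. Methodology and Computing in Applied Probability 15:249–291

Sinclair A, Jerrum M (1989) Approximate counting, uniform generation and rapidly mixing Markov chains. Information and Computation 82:93–133

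Vaisman R, Kroese DP (2017) Stochastic enumeration method for counting trees. Methodology and Computing in Applied Probability 19:31–73

Whiteley N, Lee A (2014) Twisted particle filters. Annals of Statistics 42:115–141

Wolfowitz J (1947) The efficiency of sequential estimates and Wald's equation for sequential processes. Annals of Mathematical Statistics 18:215–230
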